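\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kmat}{\mathbb{K}}
\newcommand{\hh}{\tilde h}
\newcommand{\tx}[1]{x^{(#1)}}
\newcommand{\ty}[1]{y^{(#1)}}

\title{Symmetry Gives Short Proofs of the Stationary Point Theorem\\ for Non-Linear Transformers Learning In Context}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Cheng, Chen and Sra proved that the in-context loss of a deep Transformer with non-linear attention has arbitrarily small gradient on a family of weights with four scalars per layer. This family contains the weights that run gradient descent in function space. We give two short, independent proofs of their theorem, and neither computes the derivative of an attention layer. The first uses one invariance of the loss and a quadratic penalty, and finds the near-stationary points among the near-minimizers of the loss in the family. The second minimizes a polynomial in one variable. It needs no symmetry of the data and yields an \emph{exact}, though degenerate, stationary point. For linear and ReLU attention, the two ideas together show that descent with a constant stepsize is exactly stationary when the covariates are not updated.
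\end{abstract}

\section{Introduction}

One explanation of in-context learning is that the layers of a Transformer carry out the steps of an optimization method on the prompt. With linear attention, simple weights produce gradient descent for least squares \citep{vonoswald}, and \citet{ahn} related these weights to critical points of the training loss.

\citet{ccs} extended this picture to non-linear attention and non-linear labels, where the method becomes gradient descent in a function space. Their main theorem concerns the population loss $f$ and a subspace $\cS$ of weights whose matrices, after whitening, are multiples of the identity. It states that
\begin{equation}\label{e:claim}
\inf_{\theta\in\cS}\|\nabla f(\theta)\|^2=0,
\end{equation}
where the gradient includes the directions that leave $\cS$. This is their Theorem~4. Their Theorem~3 is the version in which the layers do not update the covariates. Their Theorems~1 and~2 are informal versions, which assert that $\cS$ contains a stationary point.

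The original proof perturbs one weight matrix, follows the derivative through all later layers, and averages it over a random rotation. This is done once for the constrained model, once for query and key matrices, and once for value matrices. A differential equation on $\cS$ then finishes the argument. We ask two questions.
\begin{enumerate}[label=(Q\arabic*),leftmargin=2cm]
\item \emph{Can \eqref{e:claim} be proved \textbf{without differentiating through the layers}?}
\item \emph{Is the infimum \textbf{attained}, as the informal statements say?}
\end{enumerate}
Both answers are yes.

\subsection{Main Contributions}
\begin{enumerate}
\item Theorem~\ref{t:main} proves \eqref{e:claim} for the constrained and unconstrained models at once, \textbf{\emph{along a sequence that minimizes the loss over $\cS$}}. A single identity for the loss replaces the three derivative calculations and the random rotation. Minimizing a coercive function replaces the differential equation.
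\item Theorem~\ref{t:exact} proves \eqref{e:claim} again, \textbf{\emph{with the infimum attained and without the distributional assumptions}}. It asks only for continuity of the activation, so it covers ReLU. Its stationary point has zero query and key matrices; Remark~\ref{r:degenerate} discusses what this means for \eqref{e:claim}.
\item Proposition~\ref{p:gd} combines the two arguments. In the constrained model with linear or ReLU attention, \textbf{\emph{the descent construction with one stepsize shared by all layers is exactly stationary}}.
\end{enumerate}
Sections~\ref{ss:main}--\ref{ss:lemmas} contain both proofs of \eqref{e:claim} in full. They use only elementary calculus and linear algebra, and do not depend on the appendices. The hypotheses are compared below.
\begin{center}
\begin{tabular}{l|lll|l}
Result & Data & Activation & Regularity & Conclusion\\ \hline\hline
Thm.~\ref{t:main} & Asm.~\ref{a:x}, \ref{a:y} & Asm.~\ref{a:h} & $f$ differentiable on $\cS$ & Small gradient at near-minimal loss\\
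Thm.~\ref{t:exact} & Any & Asm.~\ref{a:h} & $\hh$ continuous at $0$ & Exact stationary point\\
Prop.~\ref{p:gd} & Asm.~\ref{a:x}, \ref{a:y} & Linear, ReLU & See statement & Constant stepsize is stationary
\end{tabular}
\end{center}

\subsection{Related Work}

The statement \eqref{e:claim}, and the insight that rotational invariance lies behind it, are due to \citet{ahn} for linear attention and to \citet{ccs} in general. \citet{mishra} adapt the analysis to operator learning. \citet{mahankali} use rotational invariance to show that the moment matrices of a one-layer model are scalar. \citet{gatmiry} study global minimizers of linear Transformers whose layers are forced to share weights; in Proposition~\ref{p:gd} the layers vary independently.

The tools we use are classical. That a critical point among symmetric points is a critical point outright is the principle of symmetric criticality \citep{palais}. \citet{arjevani} apply it to shallow networks. Closest to our Lemma~\ref{l:rotation} are \citet{wucao} and \citet{musat}, who use symmetries of the data to confine the gradient of a Transformer to a small subspace, for nearest-neighbor and inductive reasoning tasks respectively. The penalty argument is the usual finite-dimensional substitute for the variational principle of \citet{ekeland}. For critical points of a symmetric function on the diagonal, see \citet{waterhouse}; for stationarity that symmetry forces at zero weights, see \citet{ziyin}. Our contribution is to reduce \eqref{e:claim} to these ideas. To our knowledge, Theorem~\ref{t:exact} and Proposition~\ref{p:gd} have not been noted before.

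\section{Setup: In-context learning with non-linear attention}

We use the model of \citet{ccs}, with their block structure on the value, query and key matrices built into the notation.

\paragraph{Input Data}
The covariates $X=[\tx1\ \cdots\ \tx{n+1}]\in\R^{d\times(n+1)}$ and labels $Y=[\ty1\ \cdots\ \ty{n+1}]\in\R^{1\times(n+1)}$ are random. Let $M=\mathrm{diag}(1,\dots,1,0)$ and let $e$ be the last standard basis vector of $\R^{n+1}$. The Transformer receives $X_0=X$ and $Y_0=YM$, and must predict the hidden label $\ty{n+1}=Ye$.

\paragraph{The Transformer}
Fix an activation $\hh:\R^{d\times(n+1)}\times\R^{d\times(n+1)}\to\R^{(n+1)\times(n+1)}$. Layer $\ell\in\{0,\dots,k\}$ has weights $r_\ell\in\R$ and $A_\ell,B_\ell,C_\ell\in\R^{d\times d}$, and computes
\begin{equation}\label{e:dyn}
H_\ell=\hh(B_\ell X_\ell,\,C_\ell X_\ell),\qquad
X_{\ell+1}=X_\ell+A_\ell X_\ell MH_\ell,\qquad
Y_{\ell+1}=Y_\ell+r_\ell Y_\ell MH_\ell .
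\end{equation}
Write $\theta=(r_\ell,A_\ell,B_\ell,C_\ell)_{\ell=0}^k$. The parameter space $\Theta$ is either the space of all such tuples (the \emph{unconstrained model}) or the subspace where every $A_\ell=0$ (the \emph{constrained model}). Statements apply to both unless we say otherwise. We give $\Theta$ the Euclidean norm and take gradients within $\Theta$. Thus
\[
\|\nabla f\|^2=\sum_{\ell=0}^k\Big((\partial_{r_\ell}f)^2+\|\nabla_{A_\ell}f\|_F^2+\|\nabla_{B_\ell}f\|_F^2+\|\nabla_{C_\ell}f\|_F^2\Big),
\]
with the $A_\ell$ terms omitted in the constrained model.

\paragraph{The In-Context Loss}
The prediction is $-Y_{k+1}e$ and the loss is $f(\theta)=\E[(Y_{k+1}e+Ye)^2]$. As in the original, $f$ is understood to be finite. Unrolling the last recursion in \eqref{e:dyn} gives
\begin{equation}\label{e:loss}
f(\theta)=\E\big[(Y\,w(\theta,X))^2\big],\qquad
w(\theta,X):=M(I+r_0MH_0)\cdots(I+r_kMH_k)\,e+e .
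\end{equation}
Note that the matrices $H_\ell$ depend on neither $Y$ nor $r$.

\subsection{Examples of Attention Modules}\label{ss:examples}
\emph{Linear} attention is $\hh(W,W')=W^\top W'$. \emph{ReLU} and \emph{exponential} attention apply $\max(\cdot,0)$ and $\exp$ to each entry of $W^\top W'$. \emph{Softmax} attention applies the softmax to the first $n$ entries of each column of $W^\top W'$ and sets the last row to zero.

\subsection{Connection to gradient descent in function space}\label{ss:fgd}
For context we recall the construction in Proposition~1 of \citet{ccs}. Suppose that $A_\ell=0$ and $[H_\ell]_{ij}=\K(\tx i,\tx j)$ for all $\ell$, where $\K$ is a positive semidefinite kernel. By the reproducing property, gradient descent on $\frac12\sum_{i\le n}(g(\tx i)-\ty i)^2$ in the Hilbert space of $\K$ reads
\[
g_0=0,\qquad g_{\ell+1}=g_\ell+\eta_\ell\sum_{i=1}^n\big(\ty i-g_\ell(\tx i)\big)\,\K(\tx i,\cdot).
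\]
The row vector $Y_0-[g_\ell(\tx1)\ \cdots\ g_\ell(\tx{n+1})]$ therefore obeys the recursion for $Y_\ell$ with $r_\ell=-\eta_\ell$. So the Transformer predicts $g_{k+1}(\tx{n+1})$.

\section{Optimization Landscape Results}

We list the assumptions, which are Assumptions~2--4 of \citet{ccs}, and then prove the two theorems. Each proof rests on one lemma from Section~\ref{ss:lemmas}.

\subsection{Distributional Assumptions}
Fix a positive definite $\Sigma\in\R^{d\times d}$.
\begin{assumption}[Covariates]\label{a:x}
For every orthogonal $U$, the matrices $\Sigma^{1/2}U\Sigma^{-1/2}X$ and $X$ have the same law.
\end{assumption}
\begin{assumption}[Labels]\label{a:y}
For every orthogonal $U$, the conditional second moment $\Kmat(X):=\E[Y^\top Y\mid X]$ satisfies $\Kmat(\Sigma^{1/2}U\Sigma^{-1/2}X)=\Kmat(X)$.
\end{assumption}
The subspace in \eqref{e:claim} is
\[
\cS:=\big\{\theta\in\Theta:\ A_\ell=a_\ell I,\ B_\ell=b_\ell\Sigma^{-1/2},\ C_\ell=c_\ell\Sigma^{-1/2}\ \text{ with } a_\ell,b_\ell,c_\ell\in\R,\ \ \ell=0,\dots,k\big\}.
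\]

\subsection{Architectural Assumptions}
\begin{assumption}[Activation]\label{a:h}
$\hh(T^\top W,\,T^{-1}W')=\hh(W,W')$ for all $W,W'$ and all invertible $T\in\R^{d\times d}$.
\end{assumption}
Every function of $W^\top W'$ qualifies, including the four in Section~\ref{ss:examples}.

The original proof also differentiates both $f$ and $\hh$, without listing this as a hypothesis. Each theorem below states the part of that regularity which it uses. Appendix~\ref{s:regularity} verifies it for standard examples.

\subsection{Theorem~\ref{t:main}: The gradient is small at near-minimizers in $\cS$.}\label{ss:main}

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:x}--\ref{a:h} hold, and let $f:\Theta\to\R$ be differentiable at each point of $\cS$. For every $\theta_0\in\cS$ and $\delta>0$ there is $\theta\in\cS$ with
\[
f(\theta)\le f(\theta_0)\qquad\text{and}\qquad\|\nabla f(\theta)\|\le\delta .
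\]
In particular \eqref{e:claim} holds, along a sequence on which $f$ tends to $\inf_{\cS}f$.
\end{theorem}

\begin{proof}
\textbf{Whitening.} The substitution
\[
(X_\ell,\ A_\ell,\ B_\ell,\ C_\ell)\ \longmapsto\ (\Sigma^{-1/2}X_\ell,\ \Sigma^{-1/2}A_\ell\Sigma^{1/2},\ B_\ell\Sigma^{1/2},\ C_\ell\Sigma^{1/2})
\]
preserves \eqref{e:dyn} and the loss. It turns $\Sigma$ into $I$ in both distributional assumptions and in $\cS$. On $\Theta$ it is an invertible linear map, so it changes gradient norms by at most a constant factor. Hence we may take $\Sigma=I$.

\textbf{Penalization.} Let $\varepsilon>0$. Since $f\ge0$, the continuous function $F(\theta)=f(\theta)+\varepsilon\|\theta-\theta_0\|^2$ on $\cS$ tends to infinity with $\|\theta\|$, so it has a minimizer $\theta\in\cS$. By minimality, $\nabla f(\theta)+2\varepsilon(\theta-\theta_0)$ is orthogonal to $\cS$. By Lemma~\ref{l:rotation} it also lies in $\cS$, so it is zero. Now $F(\theta)\le F(\theta_0)=f(\theta_0)$ gives both $f(\theta)\le f(\theta_0)$ and
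\[
\|\nabla f(\theta)\|^2=4\varepsilon\cdot\varepsilon\|\theta-\theta_0\|^2\le4\varepsilon f(\theta_0).
\]
This is at most $\delta^2$ for small $\varepsilon$.
\end{proof}

With ReLU attention, $f$ may have kinks on $\cS$, and the infimum in \eqref{e:claim} must be taken over points where the derivatives exist. The next theorem proves \eqref{e:claim} in that case as well. Appendix~\ref{s:kinks} extends Theorem~\ref{t:main} to such losses.

\subsection{Theorem~\ref{t:exact}: The infimum is attained.}\label{ss:exact}

\begin{theorem}\label{t:exact}
Let $\hh$ satisfy Assumption~\ref{a:h} and be continuous at $(0,0)$. For any data distribution with finite loss, there is $t\in\R$ such that at the point
\[
r_\ell=t,\qquad A_\ell=B_\ell=C_\ell=0\qquad(\ell=0,\dots,k)
\]
all of $\partial_{r_\ell}f$, $\nabla_{A_\ell}f$, $\nabla_{B_\ell}f$, $\nabla_{C_\ell}f$ exist and vanish. This point lies in $\cS$, so \eqref{e:claim} holds and the infimum is attained.
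\end{theorem}

\begin{proof}
Assumption~\ref{a:h} with scalar $T$ gives $\hh(W,0)=\hh(sW,0)$ and $\hh(0,W)=\hh(0,sW)$ for all $s\ne0$. Letting $s\to0$ shows that $H_\ell=\hh(0,0)$ whenever $B_\ell=0$ or $C_\ell=0$. Start from $A=B=C=0$, with any $r$, and change a single weight matrix arbitrarily. Every $H_\ell$ still equals $\hh(0,0)$, so by \eqref{e:loss} the loss is unchanged. Thus the matrix gradients exist and vanish. Since all layers have the same attention matrix, Lemma~\ref{l:diagonal} provides a $t$ at which the derivatives in $r$ vanish too.
\end{proof}

\begin{remark}\label{r:degenerate}
At this point the Transformer ignores the covariates. So \eqref{e:claim} alone does not show that a useful algorithm is nearly stationary. The \emph{argument} of \citet{ccs} gives more than their statement records, because their flow can start anywhere in $\cS$ and decreases the loss. Theorem~\ref{t:main} retains this extra information through the bound $f(\theta)\le f(\theta_0)$.
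\end{remark}

\subsection{Key Lemmas}\label{ss:lemmas}

\begin{lemma}[Rotating the weights]\label{l:rotation}
Let Assumptions~\ref{a:x}--\ref{a:h} hold with $\Sigma=I$. If $f$ is differentiable at a point $\theta\in\cS$, then $\nabla f(\theta)\in\cS$.
\end{lemma}

\begin{proof}
For orthogonal $U$ and any $\theta\in\Theta$, put
\[
\theta^U:=(r_\ell,\ UA_\ell U^\top,\ UB_\ell U^\top,\ UC_\ell U^\top)_{\ell=0}^k .
\]
Run \eqref{e:dyn} with weights $\theta^U$ on the input $UX$. If layer $\ell$ receives $UX_\ell$, its attention matrix is $\hh(UB_\ell X_\ell,UC_\ell X_\ell)=H_\ell$, by Assumption~\ref{a:h} with $T=U^\top$. It therefore outputs $UX_\ell+UA_\ell X_\ell MH_\ell=UX_{\ell+1}$. So no attention matrix changes, and $w(\theta^U,UX)=w(\theta,X)$. Conditioning on $X$ in \eqref{e:loss} and using Assumptions~\ref{a:x} and~\ref{a:y} in turn,
\begin{equation}\label{e:inv}
f(\theta^U)=\E\big[w(\theta^U,UX)^\top\Kmat(UX)\,w(\theta^U,UX)\big]
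=\E\big[w(\theta,X)^\top\Kmat(X)\,w(\theta,X)\big]=f(\theta).
\end{equation}
The map $\theta\mapsto\theta^U$ is a linear isometry of $\Theta$ that fixes each point of $\cS$. Differentiating \eqref{e:inv} at $\theta\in\cS$ thus gives $(\nabla f(\theta))^U=\nabla f(\theta)$. In other words, each matrix block of $\nabla f(\theta)$ commutes with every orthogonal $U$. Coordinate sign flips force such a block to be diagonal, and permutations force its diagonal entries to be equal.
\end{proof}

\begin{lemma}[Permuting the layers]\label{l:diagonal}
Fix $(A,B,C)$ such that $H_0=\dots=H_k$ for every $X$. Let $p(r)=f(r,A,B,C)$ and $q(t)=p(t,\dots,t)$. Then $p$ and $q$ are polynomials, $q'$ has a real zero, and $\nabla p(t,\dots,t)=0$ at every such zero.
\end{lemma}

\begin{proof}
The squared error in \eqref{e:loss} is a polynomial of degree at most $2$ in each $r_\ell$. Its coefficients are fixed linear combinations of its values on $\{0,1,2\}^{k+1}$, hence integrable. So $p$ is a polynomial. The factors $I+r_\ell MH_0$ commute, so $p$ is symmetric, and therefore $\partial_{r_\ell}p(t,\dots,t)=q'(t)/(k+1)$ for every $\ell$. Finally, $q$ is a non-negative polynomial in one variable. It is either constant or tends to $+\infty$ in both directions, so it has a minimizer.
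\end{proof}

\subsection{Case Study: Linear and ReLU attention}
Both proofs of \eqref{e:claim} are now complete. For linear and ReLU attention the scales $b_\ell,c_\ell$ can be absorbed into $r_\ell$, and the two lemmas together give an exact stationary point with invertible query and key matrices. Write $H:=\hh(\Sigma^{-1/2}X,\Sigma^{-1/2}X)$.

\begin{proposition}\label{p:gd}
Consider the constrained model with linear or ReLU attention. Let Assumptions~\ref{a:x} and~\ref{a:y} hold, and let $X$ and $Y$ have finite moments of all orders. For ReLU, assume also that the entries of $X^\top\Sigma^{-1}X$ are almost surely non-zero. Then there is $\eta\in\R$ such that $\nabla f=0$ at
\[
r_\ell=-\eta,\qquad B_\ell=C_\ell=\Sigma^{-1/2}\qquad(\ell=0,\dots,k).
\]
If $\gamma:=\sum_{i=1}^n\E[\ty i\ty{n+1}H_{i,n+1}]$ is positive, one can take $\eta>0$, with loss strictly below $\E[(\ty{n+1})^2]$.
\end{proposition}

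\begin{proof}
Apply Lemma~\ref{l:diagonal} with $A_\ell=0$ and $B_\ell=C_\ell=\Sigma^{-1/2}$, and choose $\eta$ with $q'(-\eta)=0$. On the part of $\cS$ where all $b_\ell,c_\ell>0$ we have $H_\ell=b_\ell c_\ell H$, and so $f=p(r_0b_0c_0,\dots,r_kb_kc_k)$. The stated point is therefore stationary for $f|_{\cS}$. The squared error is almost surely differentiable there, so $f$ is differentiable there by Lemma~\ref{l:regularity}. In whitened coordinates the gradient is orthogonal to $\cS$ and, by Lemma~\ref{l:rotation}, lies in $\cS$. Hence it vanishes.

By \eqref{e:loss}, $q(0)=\E[(\ty{n+1})^2]$ and $q'(0)=2(k+1)\gamma$. If $\gamma>0$, let $-\eta$ minimize $q$ on $(-\infty,0]$. Then $\eta>0$, $q'(-\eta)=0$ and $q(-\eta)<q(0)$.
\end{proof}

\begin{remark}
A footnote to Theorem~3 of \citet{ahn} leaves open whether the infimum in that theorem is attained. Proposition~\ref{p:gd} shows that it is. In their Gaussian linear setting $\Kmat(X)=H=X^\top\Sigma^{-1}X$, so $\gamma=\sum_{i\le n}\E[H_{i,n+1}^2]>0$. Their parameter in layer $\ell$ is a fixed multiple of $r_\ell B_\ell^\top C_\ell$. With $r_\ell=-\eta\neq0$ and $C_\ell=\Sigma^{-1/2}$, this is an invertible linear function of $B_\ell$, so stationarity carries over.
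\end{remark}

\section{Summary and Future Directions}
The stationary point theorem of \citet{ccs} follows from two facts: the loss is non-negative, and it is unchanged when all whitened weights are conjugated by one orthogonal matrix. In its literal form it also follows, with the infimum attained, from the commutativity of layers that share an attention matrix. Two questions are not settled here.
\begin{itemize}
\item \textbf{Non-degenerate exact points.} When does $\cS$ contain an exact stationary point with all $b_\ell c_\ell\ne0$ for softmax attention, or in the unconstrained model?
\item \textbf{Second-order behavior.} Like the original theorem, our results concern first derivatives. When is a minimizer of $f|_{\cS}$ a local minimizer of $f$?
\end{itemize}

\appendix

\section{Regularity of the In-Context Loss}\label{s:regularity}

\begin{lemma}\label{l:regularity}
Suppose that either
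\begin{enumerate}[label=(\roman*)]
\item $\hh$ is linear, ReLU or softmax attention, and $X,Y$ have finite moments of all orders; or
\item $\hh$ is locally Lipschitz, $X$ is bounded, and $\E\|Y\|^2<\infty$.
\end{enumerate}
Then $f$ is finite and locally Lipschitz. It is differentiable at every $\theta$ where the squared error is almost surely differentiable, and hence everywhere if $\hh$ is differentiable.
\end{lemma}

\begin{proof}
Restrict $\theta$ to a ball. In case (i), the size and the Lipschitz constant of $\hh$ on inputs of norm at most $R$ are bounded by a polynomial in $R$. This property is preserved by sums, products and compositions. So the squared error and its Lipschitz constant in $\theta$ are at most $L\|Y\|^2$, where $L$ is a polynomial in $\|X\|$. In case (ii) every layer receives bounded inputs, and the same bound holds with $L$ constant.

In both cases $L\|Y\|^2$ is integrable, which proves the first claim. For the second, the first-order remainder of the squared error at $\theta$ with increment $v$, divided by $\|v\|$, is at most $2L\|Y\|^2$ in absolute value and tends to zero almost surely as $v\to0$. Apply dominated convergence.
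\end{proof}

\section{Theorem~\ref{t:main} for Losses with Kinks}\label{s:kinks}

For locally Lipschitz $f$, Clarke's directional derivative and subdifferential are
\[
f^\circ(\theta;v)=\limsup_{\theta'\to\theta,\ s\downarrow0}\frac{f(\theta'+sv)-f(\theta')}{s},\qquad
\partial f(\theta)=\{\xi:\ \langle\xi,v\rangle\le f^\circ(\theta;v)\text{ for all }v\in\Theta\}.
\]
We use the fact that $v\mapsto f^\circ(\theta;v)$ is finite and convex \citep[Proposition~2.1.1]{clarke}. The averaging step below is the standard one for non-smooth symmetric criticality; see \citet{km}.

\begin{proposition}
Let Assumptions~\ref{a:x}--\ref{a:h} hold and let $f$ be locally Lipschitz. For every $\theta_0\in\cS$ and $\delta>0$ there are $\theta\in\cS$ and $\xi\in\partial f(\theta)$ with $f(\theta)\le f(\theta_0)$ and $\|\xi\|\le\delta$.
\end{proposition}

\begin{proof}
Subgradients transform like gradients under invertible linear maps, so we may take $\Sigma=I$. Choose $\theta$ as in the proof of Theorem~\ref{t:main} and put $\xi=-2\varepsilon(\theta-\theta_0)\in\cS$. As before, $f(\theta)\le f(\theta_0)$ and $\|\xi\|^2\le4\varepsilon f(\theta_0)$. For $u\in\cS$, minimality gives $f(\theta+su)-f(\theta)\ge s\langle\xi,u\rangle-\varepsilon s^2\|u\|^2$, so $f^\circ(\theta;u)\ge\langle\xi,u\rangle$.

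Given $v\in\Theta$, let $u$ be the average of $v^U$ over the finite group of signed permutation matrices $U$. The blocks of $u$ commute with this group, so $u\in\cS$. Since $\xi^U=\xi$, we have $\langle\xi,u\rangle=\langle\xi,v\rangle$. The identity \eqref{e:inv} needs no differentiability, and it gives $f^\circ(\theta;v^U)=f^\circ(\theta;v)$. By convexity,
\[
\langle\xi,v\rangle=\langle\xi,u\rangle\le f^\circ(\theta;u)\le f^\circ(\theta;v).
\]
Hence $\xi\in\partial f(\theta)$, and $\|\xi\|\le\delta$ for small $\varepsilon$.
\end{proof}

\end{document}
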